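# The price of consistency in selective sampling

Claude

*Autonomous unpublished manuscript*

A court or moderation team that treats its past decisions as binding must also live with its past mistakes. Banerjee, Halpern, and Peters showed that when experts never err, asking for advice whenever precedent leaves a case open (the CAL algorithm) yields consistent decisions at nearly optimal cost. We determine what consistency costs when experts are fallible, in their setting of Gaussian instances in $\mathbb R^d$ and homogeneous linear separators. Suppose that each piece of advice is independently wrong with a small probability $\eta$, and that $d\ge1/\eta$. Then the expected long-run error rate of CAL is $\Theta(\eta^{1/3})$. The best rate that any consistent decision-maker can guarantee is $\Theta(\eta^{1/2}\log^{1/4}(1/\eta))$, even with free advice on every case. A simple margin rule that knows $\eta$ and the covariance attains this rate, while asking $O(d\log^{3/2}(1/\eta))$ questions in expectation over an infinite horizon. Finally, for small fixed $\eta$ and $d\to\infty$, a party that can reverse the advice in an $\eta$ fraction of cases can turn CAL's eventual rule by $\Theta((\eta\log(1/\eta))^{2/3})$ in a direction of its choice.

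Additional Key Words and Phrases: Selective sampling, precedent, label noise, strategic litigation.

## 1 INTRODUCTION

Institutions that promise to treat like cases alike usually rely on people who are sometimes wrong. Here are three examples.

**Vignette 1.** *Amara moderates listings for an online marketplace. Sellers have been promised that every ruling will stand and that one policy will explain them all. When earlier rulings do not settle a listing, she asks the policy lead, who is excellent but occasionally misreads the listing.*

**Vignette 2.** *Bruno is designing the procedures of a new tribunal that may never overrule itself. Its senior panel is right far more often than its junior officers. He wonders whether it could ever be wise to keep an open question away from that panel.*

**Vignette 3.** *Chen runs an advocacy group. She can get a small share of cases heard by a sympathetic judge. She cares little about these cases themselves. She wants to know how far they will move the law.*

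Banerjee, Halpern, and Peters [5] model such institutions using *selective sampling*. A *moderator* classifies a stream of instances and may consult an *expert*. Its decisions are *consistent* if a single hypothesis explains them all. For Gaussian instances, homogeneous linear separators, and an infallible expert, they show that the CAL algorithm [8] asks $\Theta(d^{3/2}\log T)$ questions in $T$ rounds, which is within a factor $O(\sqrt d)$ of optimal. They note that real experts may be inconsistent and that participants may act strategically, but do not analyze either possibility.

We find that fallibility changes the conclusion. If consistency is not required, random mistakes by the expert can be averaged away. If it is required, a mistake becomes a precedent, and it forces further mistakes on cases that the expert would have decided correctly. Let $\eta$ be a small probability of wrong advice, and assume $d\ge1/\eta$. CAL turns this into a permanent error rate of order $\eta^{1/3}$. No consistent moderator can guarantee better than order $\eta^{1/2}\log^{1/4}(1/\eta)$. This optimum is reached by *not* asking about cases that are formally open but look easy. So the answer to Bruno's question is yes. We also answer Chen's question, up to constant factors, for CAL in the high-dimensional limit.

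### 1.1 Our model

The instances $X_1,X_2,\dots$ are i.i.d. $N(0,I_d)$. Any nonsingular covariance reduces to this case by a linear change of variables. The hypotheses are $h_w(x)=\operatorname{sign}\langle w,x\rangle$ for unit vectors $w$. Fix a target $w^*$, and write
$$m_t=\langle w^*,X_t\rangle,\qquad z_t=X_t-m_tw^*.$$
A label for $X_t$ is *wrong* if it differs from $\operatorname{sign}m_t$.

The expert holds an *opinion* $Y_t\in\{-1,1\}$ on each instance. Except in Section 2.3, the pairs $(X_t,Y_t)$ are i.i.d. The expert is *$\eta$-noisy* if $Y_t$ is wrong with probability $\eta$, independently of $X_t$. In round $t$, the moderator sees $X_t$ and makes a *decision* $\hat Y_t\in\{-1,1\}$. It may decide by itself, or it may ask the expert, in which case $\hat Y_t=Y_t$.

A labeling $y$ of $X_1,\dots,X_n$ is *realizable* if some $w$ has $y_t\langle w,X_t\rangle>0$ for all $t\le n$. We say that $w$ *fits* $y$ if these inequalities hold weakly. A moderator is *consistent* if, almost surely, its first $n$ decisions are realizable for every $n$. The instance $X_t$ is *determined* if only one label for it is realizable together with the earlier decisions. The moderator $A_{CAL}$ gives that label to determined instances and asks about all others.

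Almost surely, exactly one unit vector $W$ fits all the decisions of a consistent moderator. It exists by compactness, and it is unique because the instances are dense. We call $W$ the *doctrine*. At most $d-1$ instances lie on its boundary. By the uniform law of large numbers for halfspaces, the long-run fraction of wrong decisions is therefore
$$\mathrm{err}=\theta/\pi,\qquad\text{where }\theta=\angle(W,w^*).$$

Throughout, $L=\log(1/\eta)$. The letters $c,C$ denote small and large positive absolute constants, which may change from line to line. Constants hidden in $O$, $\Omega$ and $\Theta$ are also absolute. We say that $(d,\eta)$ is in the *standard range* if $d\ge C$ and $e^{-cd}\le\eta\le c$.

## 2 RESULTS

### 2.1 How Many Mistakes Can Precedent Absorb?

Our results rest on one geometric fact. Define the *damage* of a labeling $y$ of $X_1,\dots,X_n$, and the *tolerance* at time $n$, by
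$$D(y)=\sum_{t\le n:\ y_t\text{ wrong}}m_t^2,\qquad \delta_n=\frac{d^{3/2}}{4000\,n}.$$

**Proposition 1.** *There are constants $c_0,C_0>0$ such that, for $d\ge C_0$, the following event $\mathcal E$ has probability at least $1-e^{-c_0d}$. For every $n\le e^{c_0d}$, every labeling $y$ of $X_1,\dots,X_n$, and every unit vector $w$:*

*(a) if $D(y)\le4\delta_n^2$, then $y$ is realizable;*

*(b) if $w$ fits $y$, and either $D(y)\le4\delta_n^2$ or $y$ has at most $d$ wrong labels, then $\angle(w,w^*)\le C_0d/n$;*

*(c) if $w$ fits $y$, then $\angle(w,w^*)\ge c_0\min\{\sqrt{D(y)/d},\ d/n,\ 1\}$.*

The proof is in Section 5.2. Because the proposition covers all labelings at once, it applies to mistakes that are chosen adaptively.

Informally, a wrong precedent with margin $m$ tilts the doctrine by about $|m|/\sqrt d$. Different tilts are nearly orthogonal, so they add in squares. Meanwhile, $n$ correct precedents leave room for a total tilt of about $d/n$. The doctrine freezes when these two quantities meet. If the moderator accepts every opinion of an $\eta$-noisy expert, they meet when $\sqrt{\eta n/d}\approx d/n$, which gives a tilt of $\eta^{1/3}$.

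### 2.2 Bounds on Error

We begin with $A_{CAL}$, for which we can treat an arbitrary expert.

**Theorem 1.** *Let $d\ge C$, and let $w^*$ be any unit vector.*

*(1) For any expert, let $\ell=\mathbb E[m_1^2\,\mathbb 1\{Y_1\text{ wrong}\}]$, and suppose $\ell>0$. Then $A_{CAL}$ satisfies*
$$c\min\Big\{\ell^{1/3},\frac{\ell d}{\log(e/\ell)}\Big\}-e^{-cd}\ \le\ \mathbb E\,\mathrm{err}\ \le\ C\ell^{1/3}+e^{-cd}.$$

*(2) For an $\eta$-noisy expert in the standard range, $A_{CAL}$ has $\mathbb E\,\mathrm{err}=\Theta(\min\{\eta^{1/3},\eta d\})$.*

*Proof.* Let $\Delta_n$ be the damage of the first $n$ opinions, so that $\mathbb E\Delta_n=\ell n$. Suppose that $\mathcal E$ holds, $n\le e^{c_0d}$, and $\Delta_n\le\delta_n^2$. By Proposition 1(a), these opinions are realizable. By induction on the round, they then coincide with the first $n$ decisions of $A_{CAL}$, so $W$ fits them.

*Upper bound.* By Proposition 1(b) and Markov's inequality,
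$$\Pr(\mathcal E,\ \theta>C_0d/n)\le \ell n/\delta_n^2=C\ell(n/d)^3.$$
Hence $\Pr(\mathcal E,\ \theta>x)\le C\ell/x^3$ for $Cde^{-c_0d}\le x\le\pi$. Integrating over $x$ gives the upper bound in (1).

*Lower bound.* Let $q=\max\{1,\ \mathbb E[m_1^4\mathbb 1\{Y_1\text{ wrong}\}]/\ell\}$. Splitting the expectation at $m_1^2=4\log(e/\ell)$ shows that $q\le C\log(e/\ell)$. If $q>d$, the claimed bound is vacuous, so assume $q\le d$. For a small constant $\gamma$, take
$$n=\big\lfloor\gamma d\min\{\ell^{-1/3},\sqrt{d/q}\}\big\rfloor .$$
Then $\delta_n^2\ge2(q+\ell n)$. Since $\mathbb E\Delta_n^2\le\ell n(q+\ell n)$, we get
$$\mathbb E[\Delta_n\mathbb 1\{\Delta_n\le\delta_n^2\}]\ge\mathbb E\Delta_n-\mathbb E\Delta_n^2/\delta_n^2\ge\ell n/2 .$$
Also $\delta_n/\sqrt d=d/(4000n)\le C$. So on $\mathcal E\cap\{\Delta_n\le\delta_n^2\}$, Proposition 1(c) gives $\theta\ge c\sqrt{\Delta_n/d}\ge c\Delta_n/(\delta_n\sqrt d)$. Therefore
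$$\mathbb E\theta\ge c\,\ell n^2/d^2-Ce^{-c_0d}\ge c\min\{\ell^{1/3},\ell d/q\}-Ce^{-c_0d}.$$

This proves (1). An $\eta$-noisy expert has $\ell=\eta$ and $q=3$. This gives all of (2) except the upper bound $O(\eta d)$, which is proved in Section 5.3. □

The two regimes in (2) meet at $\eta=d^{-3/2}$. This is the same exponent as in the cost bound of [5]. While $A_{CAL}$ is still asking about a constant fraction of instances, which lasts about $d^{3/2}$ rounds for an infallible expert, it is also exposed to mistakes on easy ones.

How much of this error is due to consistency itself? Define
$$\varepsilon^*(d,\eta)=\min\big\{\eta^{1/2}L^{1/4},\ \eta\sqrt{dL}\big\}.$$
The first term is the smaller one when $d\ge1/\eta$.

**Theorem 2.** *Let the expert be $\eta$-noisy, in the standard range. For every consistent moderator there is a target $w^*$ for which $\mathbb E\,\mathrm{err}=\Omega(\varepsilon^*)$. This holds even if the moderator is randomized, sees every opinion $Y_t$ before deciding, and is free to disregard it.*

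The proof is in Section 5.4. The idea is that for the first $d\sqrt L$ rounds or so, the moderator cannot be much more reliable than the expert, even on instances far from the boundary. It therefore accumulates damage of order $\eta d\sqrt L$.

Our main result is that this bound is attained. Let $n^*=\lceil d/\eta\rceil$ and $\kappa=C_1\sqrt L$, where $C_1$ is a sufficiently large absolute constant. In each round $t\le n^*$, the *margin moderator* $A_{MAR}$ does the following.

1. Before looking at $X_t$, it picks any unit vector $u_t$ with $\hat Y_s\langle u_t,X_s\rangle>0$ for all $s<t$.
2. If $X_t$ is undetermined and $|\langle u_t,X_t\rangle|\le\kappa d/t$, it asks the expert.
3. Otherwise, it decides $\operatorname{sign}\langle u_t,X_t\rangle$.

After round $n^*$, it picks one more such vector and follows it forever. This moderator is consistent, since it asks only when both answers are compatible with precedent.

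**Theorem 3.** *In the standard range, $A_{MAR}$ asks $O(dL^{3/2})$ questions in expectation, over all time. For every target $w^*$:*

*(1) if the expert is $\eta$-noisy, then $\mathbb E\,\mathrm{err}=O(\varepsilon^*)$;*

*(2) for any expert whose opinion is wrong with probability at most $\eta$, $\mathbb E\,\mathrm{err}=O(\sqrt{\eta L})$.*

The proof is in Section 5.3. Together, Theorems 2 and 3 show that $\Theta(\varepsilon^*)$ is the minimax error of consistent decision-making in the standard range. When $d\ge1/\eta$, $A_{CAL}$ misses it by a factor of order $\eta^{-1/6}L^{-1/4}$.

### 2.3 Strategic Influence

Now suppose that the expert's opinion is correct except on a set $B$ of rounds, where an interested party has it reversed. Call $B$ *$\eta$-sparse* if $|B\cap\{1,\dots,n\}|\le\eta\max\{n,d\}$ for all $n$. Let $W_B$ be the resulting doctrine of $A_{CAL}$. The party wants to turn it toward a fixed unit vector $v\perp w^*$.

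**Theorem 4.** *Fix $0<\eta\le c$. With probability tending to 1 as $d\to\infty$:*

*(1) every $\eta$-sparse $B$, even one chosen with knowledge of all future instances, has $\langle W_B,v\rangle\le C(\eta L)^{2/3}$;*

*(2) a rule that looks only at the current instance, and reverses the opinion only where $h_v$ and $h_{w^*}$ disagree, produces an $\eta$-sparse $B$ with $\langle W_B,v\rangle\ge c(\eta L)^{2/3}$.*

The proof is in Appendix A. The rule in (2) is a form of forum shopping: it sends the cases on which the two sides disagree most strongly to a judge who believes in $v$. Its influence far exceeds its share $\eta$ of the cases. Still, Theorem 1 shows that it causes an expected error of order $(\eta L)^{1/3}$, so most of the movement is in directions that nobody wanted.

## 3 RELATED WORK

The model, the emphasis on consistency, and the question about strategic behavior come from Banerjee, Halpern, and Peters [5]. Noise-tolerant active learners, such as $A^2$ [2] and localization methods [1], achieve vanishing excess error under suitable noise conditions. They do so by abandoning earlier predictions and disagreeing with some of the labels they receive. Theorem 2 shows that this freedom is necessary. The shrinking band used by $A_{MAR}$ is borrowed from margin-based active learning [3, 4]. What is new is that it minimizes the error that consistency locks in. Proposition 1(b) is a robust form of the $O(d/n)$ error bound for consistent halfspaces in [4].

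The closest technical work concerns when noisy Gaussian data are linearly separable. Cover [9] treated random labels. Candès and Sur [6] found the exact threshold in the logistic model. Montanari, Ruan, Sohn, and Yan [16] treated more general label distributions and described the maximum-margin classifier. These results concern i.i.d. labels, with $d\to\infty$ and $n/d$ fixed. In that limit, the exponent $1/3$ for an $\eta$-noisy expert can also be derived from their variational formulas, and our Lemma 2 is an adaptation of their arguments. Theorems 2, 3 and 4(1) concern decisions that depend on the history, for which we need the uniformity of Proposition 1. Its proof uses Gordon's inequalities [13] and a weighted version of the standard width computation for $\ell_1$ recovery [7]. The committee of posterior samples in the proof of Theorem 2 is the device behind Query by Committee [12].

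That binding precedent makes the law path-dependent is an old observation; see Easterbrook [11], Talley [17], and List [15]. Among learning-theoretic models, Hartline, Linna, Shan, and Tang [14] ask whether a court learns the right rule when litigants may settle. Dutz, Shao, Blum, and Cohen [10] study which rules a litigator can induce by selecting cases for a high court whose own rule lies in the hypothesis class. We are not aware of earlier work that determines the error forced by consistency, or the influence of a party that controls a given share of the cases.

## 4 DISCUSSION

With an infallible expert, consistency costs only extra questions. With a fallible one, it costs accuracy, and the amount depends polynomially on which questions are asked. The harmful questions are those that precedent leaves open but whose answer is nearly certain. Asking them gains little information, and a wrong answer does the most damage.

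Three limitations deserve mention.

1. Our rates are proved only for Gaussian instances and homogeneous linear separators. The constants are absolute, but we have not tried to make them small.
2. Unlike $A_{CAL}$, the moderator $A_{MAR}$ must know $\eta$ and the covariance of the instances. Theorem 4 concerns only $A_{CAL}$. We do not know the exact influence of a strategic party on $A_{MAR}$.
3. Our precedents last forever. Real courts sometimes overrule, and platforms let old rulings lapse. The best trade-off between accuracy and the number of overruled decisions remains open.

## 5 COMPUTATIONAL COMPLEXITY AND PROOFS

### 5.1 Computational complexity

In each of its first $n^*$ rounds, $A_{MAR}$ solves at most three linear feasibility problems, each with $d$ variables and at most $n^*$ constraints. One finds $u_t$, and the other two test whether $X_t$ is determined. After the final vector has been chosen, each round takes one inner product.

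### 5.2 Proof of Proposition 1

Let $g$ denote a standard Gaussian variable or vector, and let $\omega(\mathcal T)=\mathbb E\sup_{\mu\in\mathcal T}\langle g,\mu\rangle$. We use the following standard facts; see [13, 19].

* **Concentration.** If $f$ is $R$-Lipschitz, each tail of $f(g)-\mathbb Ef(g)$ beyond $x$ has probability at most $e^{-x^2/2R^2}$.
* **Gordon's inequalities.** Let $G$ be a $k\times n$ standard Gaussian matrix, and let $\mathcal T$ be a subset of the unit ball. With probability at least $1-2e^{-x^2/2}$, all $\mu\in\mathcal T$ have $|G\mu|\le\sqrt k+\omega(\mathcal T)+x$, and all unit $\mu\in\mathcal T$ have $|G\mu|\ge\sqrt{k-1}-\omega(\mathcal T)-x$.
* **Sudakov's inequality.** If $w_1,\dots,w_M$ are at pairwise distance at least $r$, then $\mathbb E\max_i\langle w_i,g\rangle\ge cr\sqrt{\log M}$.
* **VC bound.** Given at least $Cd$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-d}$ the empirical frequency of every halfspace is within $0.05$ of its probability.

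It suffices to prove (a)–(c) for a fixed $n$ with failure probability $Ce^{-cd}$. A union bound then covers all $n\le e^{c_0d}$, for small enough $c_0$.

Let $\rho=4\delta_n$ and $\|\mu\|_m=\sum_{t\le n}|m_t||\mu_t|$, and put
$$\mathcal T=\{\mu\in\mathbb R^n:\ |\mu|\le1,\ \|\mu\|_m\le\rho\}.$$
With $s=100n/d$, every $\mu\in\mathcal T$ satisfies
$$\langle g,\mu\rangle\le s\rho+\Big(\sum_t(|g_t|-s|m_t|)_+^2\Big)^{1/2}.$$
Here $s\rho=\sqrt d/10$. So, given the $m_t$, we have $\omega(\mathcal T)\le\sqrt d/10+(\sum_t\psi(s|m_t|))^{1/2}$, where $\psi(x)=\mathbb E(|g|-x)_+^2\in[0,1]$. Moreover,
$$\mathbb E\psi(s|m_t|)\le\frac{\sqrt{2/\pi}}{s}\int_0^\infty\psi(x)\,dx=\frac4{3\pi s}\le\frac d{200n}.$$
By a Chernoff bound, $\omega(\mathcal T)\le\sqrt d/5$ except with probability $e^{-d/600}$.

The $z_t$ are standard Gaussian in a space of dimension $d-1$, and they are independent of the $m_t$. Apply Gordon's inequalities with $x=\sqrt d/4$. Except with probability $2e^{-d/32}$, every $\mu\in\mathbb R^n$ satisfies
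$$\Big|\sum_t\mu_tz_t\Big|\le2\sqrt d\,\max\{|\mu|,\ \|\mu\|_m/\rho\},\tag{1}$$
$$\sum_t\mu_tz_t\ne0\quad\text{whenever }\mu\ne0\text{ and }\|\mu\|_m\le\rho|\mu|.\tag{2}$$

*Part (a).* Suppose $y$ is not realizable. Then $0$ lies in the convex hull of the vectors $y_tX_t$, so there is $\mu\ne0$ with $\mu_ty_t\ge0$ for all $t$ and $\sum_t\mu_tX_t=0$. The component of this equation along $w^*$ says that the wrong labels and the correct labels contribute equally to $\|\mu\|_m$. By Cauchy–Schwarz, $\|\mu\|_m\le2\sqrt{D(y)}\,|\mu|\le\rho|\mu|$. The orthogonal component says that $\sum_t\mu_tz_t=0$, contradicting (2).

*Part (c).* We may assume that $\phi=\angle(w,w^*)\le1$ and $D=D(y)>0$. Then $w$ is a positive multiple of $w^*+rv$, where $v\perp w^*$ is a unit vector and $r=\tan\phi\le2\phi$. At a wrong label, $|m_t|\le r\,y_t\langle v,z_t\rangle$. Put $\mu_t=y_t|m_t|$ at wrong labels and $\mu_t=0$ elsewhere, so that $|\mu|=\sqrt D$ and $\|\mu\|_m=D$. By (1),
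$$D\le r\Big\langle v,\sum_t\mu_tz_t\Big\rangle\le2r\sqrt d\,\max\{\sqrt D,\ D/\rho\}.$$
Thus $r\ge\min\{\sqrt D,\rho\}/(2\sqrt d)$, which gives (c).

*Part (b).* Let $C_2$ be a large constant, $C_0\ge\pi C_2$, and $r=C_2d/n$. If $r>1$, there is nothing to prove. Otherwise, let $I=\{t\le n:r/2\le|m_t|\le r\}$. Then $\mathbb E|I|\ge0.24\,nr$, so $|I|\ge C_2d/5$ except with probability $e^{-cd}$.

Condition on the $m_t$. Since $\Pr(g>1)>0.15$, the VC bound shows that, except with probability $e^{-d}$, every unit $v\perp w^*$ has $\operatorname{sign}(m_t)\langle v,z_t\rangle<-1$ for at least $|I|/10$ indices $t\in I$.

Now let $w=w^*\cos\phi+v\sin\phi$ fit $y$, with $\phi>\arctan r$. At each of these indices,
$$\operatorname{sign}(m_t)\langle w,X_t\rangle\le|m_t|\cos\phi-\sin\phi<0,$$
so $y_t$ is wrong. Hence $y$ has at least $C_2d/50>d$ wrong labels, and $D(y)\ge C_2dr^2/200>4\delta_n^2$. Under either hypothesis of (b), we conclude that $\phi\le\arctan r\le r$. □

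### 5.3 Upper bounds

In the standard range, we may assume that $n^*\le e^{c_0d}$ and $\Pr(\mathcal E^c)\le\eta^2$. Consider any consistent moderator, and let $D_t$ be the damage of its first $t$ decisions. Let $\tau$ be the first $t\le n^*$ with $D_t>\delta_t^2$, or $n^*$ if there is none. Put $\sigma_t=2C_0d/t$.

**Lemma 1.** *On $\mathcal E$, the following hold for every $t\le\tau$.*

*(i) Every unit vector that fits the first $t-1$ decisions is within angle $\sigma_t$ of $w^*$.*

*(ii) If $X_t$ is determined, then the label forced on it is correct.*

*Moreover, let $\xi_t\in\{0,1\}$ be random variables such that, on $\mathcal E$, $\xi_t=1$ whenever $t\le\tau$ and the decision in round $t$ is wrong. If $K_p=\sum_{t\le n^*}\mathbb E[\xi_t|m_t|^p]$, then*
$$\mathbb E\,\mathrm{err}\le C\min\{K_1,\sqrt{K_2}\}/\sqrt d+C\eta.\tag{3}$$

*Proof.* Claims (i) and (ii) are trivial for $t=1$. For $2\le t\le\tau$, we have $D_{t-1}\le\delta_{t-1}^2\le4\delta_t^2$. Proposition 1(b) gives (i). Appending the correct label of $X_t$ adds no damage, so Proposition 1(a) gives (ii).

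By (i), $\theta\le\sigma_\tau$ on $\mathcal E$. Either $\tau=n^*$, in which case $\sigma_\tau\le C\eta$, or $\sigma_\tau=C\delta_\tau/\sqrt d\le C\sqrt{D_\tau/d}$. Finally, on $\mathcal E$, the quantity $\sqrt{D_\tau}$ is at most both $\sum_t\xi_t|m_t|$ and $(\sum_t\xi_tm_t^2)^{1/2}$. Taking expectations proves (3). □

*Completion of the proof of Theorem 1(2).* Suppose that $\mathcal E$ holds and that $A_{CAL}$ decides wrongly in round $t\le\tau$. By (ii), $X_t$ is undetermined and $Y_t$ is wrong. So some vector fits the earlier decisions and misclassifies $X_t$. By (i), either $\sigma_t>1$ or $|m_t|\le2\sigma_t|z_t|$.

Let $\xi_t$ indicate that $Y_t$ is wrong and that one of these two conditions holds. Since $m_t$, $z_t$ and the noise are independent,
$$\mathbb E[\xi_t|m_t|]\le C\eta\min\{1,\sigma_t^2d\}.$$
Summing over $t$ gives $K_1\le C\eta d^{3/2}$, and (3) gives $\mathbb E\,\mathrm{err}\le C\eta d$. □

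*Proof of Theorem 3.* Let $s_t=\langle u_t,X_t\rangle$ and $b_t=\kappa d/t$. Given the past, $s_t$ is standard normal. So the expected number of questions is at most $\sum_{t\le n^*}\min\{1,b_t\}=O(\kappa dL)=O(dL^{3/2})$.

Choose $C_1\ge8C_0$, so that $b_t=k\sigma_t$ with $k\ge4\sqrt L$. Let $\phi_t=\angle(u_t,w^*)$, and define $\xi_t=\xi_t'+\xi_t''$ by
$$\xi_t'=\mathbb 1\{\phi_t\le\sigma_t,\ |s_t|\le b_t,\ Y_t\text{ wrong}\},\qquad
\xi_t''=\mathbb 1\{\phi_t\le\sigma_t,\ |s_t|>b_t,\ s_tm_t<0\}.$$
These variables meet the condition of Lemma 1. Indeed, on $\mathcal E$ and for $t\le\tau$, we have $\phi_t\le\sigma_t$ by (i). An instance with $|s_t|\le b_t$ is either sent to the expert, or is determined and hence decided correctly by (ii).

Condition on the past, and assume $\phi_t\le\sigma_t$. Write $m_t=s_t\cos\phi_t+g\sin\phi_t$, where $g$ is standard normal and independent of $s_t$. Let $p\in\{1,2\}$.

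*The moderator's own mistakes.* If $\sigma_t>1$, then $\xi_t''=1$ forces $|s_t|>k$. By Cauchy–Schwarz, $\mathbb E[\xi_t''|m_t|^p]\le Ce^{-k^2/4}\le C\eta$.

If $\sigma_t\le1$, then $\cos\phi_t\ge1/2$. So $\xi_t''=1$ forces $|m_t|\le\sigma_t|g|$ and $k\sigma_t<|s_t|\le2\sigma_t|g|$. Integrating over $s_t$ first,
$$\mathbb E[\xi_t''|m_t|^p]\le C\sigma_t^{p+1}\,\mathbb E\big[|g|^{p+1}\mathbb 1\{|g|>k/2\}\big]\le C\sigma_t^{p+1}e^{-k^2/16}\le C\eta\,\sigma_t^{p+1}.$$
Summed over $t$, these terms contribute $O(\eta d)$ to $K_p$.

*The expert's mistakes.* If $\xi_t'=1$, then $|m_t|\le b_t+\sigma_t|g|$. For an $\eta$-noisy expert, this gives
$$\mathbb E[\xi_t'|m_t|^p]\le C\eta\min\{1,b_t^{p+1}\}.$$
The sum over $t$ is $O(\eta\kappa d)$. So $K_1$ and $K_2$ are both $O(\eta d\sqrt L)$, and (3) proves (1).

For (2), note that $\mathbb E[g^2\mathbb 1_F]\le C\eta L$ for any standard normal $g$ and any event $F$ of probability at most $\eta$. Applying this to both $m_t$ and $g$ gives $\mathbb E[\xi_t'm_t^2]\le C\eta\min\{L,b_t^2\}$. Hence $K_2=O(\eta dL)$, and (3) proves (2). □

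### 5.4 Proof of Theorem 2

Draw $w^*$ from the uniform distribution $\nu$ on the sphere. It suffices to bound the error averaged over $w^*$. Let $n=\lfloor\gamma d\sqrt L\rfloor$, where $\gamma\le1$ is a small constant chosen below. The constants in the standard range are chosen after $\gamma$, so we may assume that $d\le n\le d^{3/2}$, that $L\le d/2$, and that $\eta L^{3/2}\le1$.

Put $a=1/10$. Let $\Gamma_t$ record which of the four intervals cut out by $-a,0,a$ contains $m_t$. Let $\mathcal F_t$ be generated by the moderator's random bits, by $X_1,\dots,X_t$, and by $Y_s$, $\Gamma_s$ and an independent auxiliary uniform variable for each $s<t$.

Each $Y_s$ depends on $w^*$ only through $\Gamma_s$. So, given $\mathcal F_t$, the target is distributed as $\nu$ conditioned on one cell $Q$ of an arrangement of $3(t-1)$ affine hyperplanes. This cell does not depend on $X_t$. Fix $t\le n$.

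*Step 1: the posterior is spread out.* Draw $M=\lfloor1/\eta\rfloor$ independent points $w_1,\dots,w_M$ from the posterior, and let $r=d/(100n)$. The arrangement has at most $(3en/d)^d$ cells, and a spherical cap $B(w,r)$ of Euclidean radius $r$ has measure at most $r^{d-1}$. Given the instances, $w^*$ lies in a cell $Q$ with probability $\nu(Q)$. So
$$\Pr(|w_1-w_2|\le r)=\mathbb E\sum_Q\int_Q\frac{\nu(Q\cap B(w,r))}{\nu(Q)}\,d\nu(w)\le\Big(\frac{3en}d\Big)^dr^{d-1}\le e^{-2d}.$$
The last step uses $1/r\le100\sqrt d$ and $d\ge C$. Since $M\le e^{d/2}$, the $w_i$ are pairwise $r$-separated except with probability $e^{-d}$.

*Step 2: both labels remain plausible.* The instance $X_t$ is independent of the $w_i$. When they are separated, Sudakov's inequality gives
$$\mathbb E_{X_t}\max_i\langle w_i,X_t\rangle\ge cr\sqrt{\log M}\ge c/\gamma\ge5$$
for small enough $\gamma$. By concentration and symmetry, with probability at least $0.99$ some $w_i$ has $\langle w_i,X_t\rangle\ge a$ and some $w_j$ has $\langle w_j,X_t\rangle\le-a$.

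Let $p_\pm=\Pr(\pm m_t\ge a\mid\mathcal F_t)$. If $\min\{p_+,p_-\}<\eta/2$, the event just described has conditional probability at most $M\eta/2\le1/2$. Hence $\min\{p_+,p_-\}\ge\eta/2$ with probability at least $0.98$.

Also, $\mathbb E[1-p_+-p_-]=\Pr(|m_t|<a)\le0.08$. By Markov's inequality, $p_++p_-\ge1/2$ with probability at least $0.84$. Let $\mathcal G_t\in\mathcal F_t$ be the event that both inequalities hold. Then $\Pr(\mathcal G_t)\ge0.8$.

*Step 3: serious mistakes occur.* Call a decision a *serious mistake* if it is wrong and $|m_t|\ge a$. On $\mathcal G_t$, assume by symmetry that $p_+\ge1/4$. Given $\mathcal F_t$, the moderator's response to the opinion $Y_t=-1$ is a fixed label.

* If that label is $-1$, a serious mistake has conditional probability at least $p_+\eta\ge\eta/4$.
* If it is $+1$, a serious mistake has conditional probability at least $p_-(1-\eta)\ge\eta/4$.

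Use the auxiliary variable of round $t$ to thin the serious mistakes. This gives an $\mathcal F_{t+1}$-measurable indicator $\xi_t$ such that $\xi_t=1$ only at a serious mistake, and $\mathbb E[\xi_t\mid\mathcal F_t]=(\eta/4)\mathbb 1_{\mathcal G_t}$.

*Step 4: they are locked in.* Let $S=\sum_{t\le n}\xi_t$, $K=\eta n/4$, and $J=2(1+K)$. Then $\mathbb ES\ge0.8K$ and $\mathbb ES^2\le K+K^2$. So
$$\mathbb E\sqrt{\min\{S,J\}}\ge\frac{\mathbb E[S\,\mathbb 1\{S\le J\}]}{\sqrt J}\ge\frac{\mathbb ES-\mathbb ES^2/J}{\sqrt J}\ge\frac{0.3K}{\sqrt J}.$$

The doctrine fits the first $n$ decisions, whose damage is at least $a^2S$. Moreover, $J/d\le2/d+\eta\sqrt L\le3/L\le3(d/n)^2$, and $d/n\le1$. So on $\mathcal E$, Proposition 1(c) gives $\theta\ge c\sqrt{\min\{S,J\}/d}$. It follows that
$$\mathbb E\theta\ge c\min\{K,\sqrt K\}/\sqrt d-C\eta^2.$$
Since $K=\Theta(\eta d\sqrt L)$ and $\varepsilon^*\ge\eta$, the right side is $\Omega(\varepsilon^*)$. □

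## A ADDITIONAL PROOFS

Here $\eta$ is small and fixed, and $\epsilon=(\eta L)^{1/3}$. "With high probability" means with probability tending to 1 as $d\to\infty$.

### A.1 Proof of Theorem 4(1)

Let $n_1=\lfloor\gamma d/\epsilon\rfloor$ and $n_2=\lfloor d/\epsilon^2\rfloor$, for a small constant $\gamma$. For small $\eta$, we have $d\le n_1\le n_2$, $\eta n_2\le d$, and $C_0d/n_1\le1$. We work on the event $\mathcal E$.

*The early opinions are all followed.* Any set of at most $\eta n_1$ wrong labels among the first $n_1$ has damage at most
$$4L\eta n_1+\sum_{t\le n_1}(m_t^2-4L)_+ .$$
With high probability this is at most $C\eta Ln_1$, which is at most $\delta_{n_1}^2$ for small $\gamma$. By Proposition 1(a), for every $\eta$-sparse $B$, the first $n_1$ decisions equal the opinions.

*A union bound.* Let $n_1\le n\le n_2$, and let $B'\subseteq\{1,\dots,n\}$ have at most $\eta n$ elements. Put $R_n=2C_0d/n$. Let $V=V(B',n)$ be the set of $u\perp w^*$ such that $|u|\le R_n$ and $w^*+u$ fits the labeling that is wrong exactly on $B'$. By Proposition 1(b), every unit vector that fits this labeling is a positive multiple of $w^*+u$ for some $u\in V$.

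When $V\ne\emptyset$, its support function $H_V(x)=\max_{u\in V}\langle u,x\rangle$ is $R_n$-Lipschitz, and $\omega(V)\ge0$. Put $x_n=R_n\sqrt{6\eta Ln}$ and $g'=\operatorname{sign}(m_{n+1})z_{n+1}$. We claim that, with high probability, all pairs $(B',n)$ with $V\ne\emptyset$ satisfy
$$H_V(g')\ge\omega(V)-x_n,\qquad H_V(v)\le2(\omega(V)+x_n)/\sqrt d.\tag{4}$$

For a fixed pair, $g'$ is a standard Gaussian vector in $(w^*)^\perp$ that is independent of $V$. So the first inequality fails with probability at most $e^{-3\eta Ln}$.

For the second, note that the law of $V$ is invariant under rotations of $(w^*)^\perp$. So, jointly with $\omega(V)$, the variable $H_V(v)$ has the law of $H_V(g)/|g|$ for an independent Gaussian $g$. The inequality therefore fails with probability at most $e^{-3\eta Ln}+\Pr(|g|<\sqrt d/2)\le e^{-3\eta Ln}+e^{-cd}$.

For each $n$, there are at most $(e/\eta)^{\eta n}\le e^{2\eta Ln}$ sets $B'$. Since $\eta Ld\le\eta Ln\le\epsilon d$, a union bound proves the claim when $\eta$ is small.

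*Conclusion.* Given an $\eta$-sparse $B$, let $n\le n_2$ be the largest integer such that all wrong decisions up to round $n$ occur in $B$. Let $B'$ be the set of rounds of these wrong decisions. Then $n\ge n_1$, and $W_B$ is a positive multiple of $w^*+u$ for some $u\in V=V(B',n)$. It suffices to show that $\langle u,v\rangle\le C\epsilon^2$.

If $n=n_2$, then $|u|\le R_{n_2}\le C\epsilon^2$. Otherwise, the decision in round $n+1$ is wrong although the opinion is correct. So precedent forces the wrong label, which means that $|m_{n+1}|+\langle u',g'\rangle\le0$ for all $u'\in V$. Thus $H_V(g')\le0$. By (4), $\omega(V)\le x_n$, and so
$$\langle u,v\rangle\le\frac{4x_n}{\sqrt d}=C\sqrt{\frac{\eta Ld}n}\le C\epsilon^2.\qquad\square$$

### A.2 Proof of Theorem 4(2)

For a generic instance $X$, write $m=\langle w^*,X\rangle$ and $\zeta=\operatorname{sign}(m)\langle v,X\rangle$. Then $\zeta$ is standard normal and independent of $m$. The party reverses the opinion on the event
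$$\mathcal A=\{|m|\ge a,\ \zeta\le-a\},$$
where $a$ is now chosen so that $\Pr(\mathcal A)=\eta/2$. Then $a^2=\Theta(L)$, and $h_v$ disagrees with $h_{w^*}$ on $\mathcal A$. By a Chernoff bound, $B$ is $\eta$-sparse with high probability.

The pairs $(X_t,Y_t)$ are i.i.d. Let $U=Y\cdot(m,\langle v,X\rangle)$, which equals $(|m|,\zeta)$ off $\mathcal A$ and $-(|m|,\zeta)$ on $\mathcal A$. For $\beta\in\mathbb R^2$, define
$$F(\beta)=\mathbb E(g-\langle\beta,U\rangle)_+^2,$$
where $g$ is an independent standard normal. Every $\beta\ne0$ has $\Pr(\langle\beta,U\rangle<0)>0$, so $F$ tends to infinity at infinity. Its Hessian is positive definite. So it has a unique minimizer $\beta^*$, and we write $F^*=F(\beta^*)>0$.

**Lemma 2.** *As $d\to\infty$, the pair $(\langle W,w^*\rangle,\langle W,v\rangle)$ converges in probability to $\beta^*/\sqrt{1+|\beta^*|^2}$.*

*Proof.* Fix $\varsigma>0$. Choose $\alpha$ with $F^*<1/\alpha<F^*+\varsigma$, and let $n=\lfloor\alpha d\rfloor$. Let $\tilde z_t$ be the component of $Y_tX_t$ orthogonal to $w^*$ and $v$. These vectors are standard Gaussian in $\mathbb R^{d-2}$ and independent of the $U_t$. Let $\Lambda$ be the set of unit vectors in $\mathbb R^n$ with nonnegative coordinates.

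If the first $n$ opinions are not realizable, then some $\lambda\in\Lambda$ has $\sum_t\lambda_tU_t=0$ and $\sum_t\lambda_t\tilde z_t=0$. Any $\lambda\in\Lambda$ that satisfies the first equation has
$$\langle g,\lambda\rangle\le\Big(\sum_t(g_t-\langle\beta^*,U_t\rangle)_+^2\Big)^{1/2}.$$
So, with high probability, the set of such $\lambda$ has width at most $(\sqrt{\alpha F^*}+o(1))\sqrt d$. Since $\alpha F^*<1$, Gordon's inequality rules out the second equation. Hence, with high probability, the first $n$ opinions are realizable and $W$ fits them.

Write a unit vector as $(\bar w,x)\in\mathbb R^2\times\mathbb R^{d-2}$. Let $r=|x|$ and $\tilde F(\bar w,r)=\mathbb E(rg-\langle\bar w,U\rangle)_+^2$. This function is continuous and positive on the compact set $\{|\bar w|^2+r^2=1,\ r\ge0\}$. Let $\mathcal S$ be the set of unit vectors with $\tilde F(\bar w,r)\ge(F^*+\varsigma)r^2$.

If some vector in $\mathcal S$ fits the opinions, then
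$$\min_{\mathcal S}\max_{\lambda\in\Lambda}\ \sum_t\lambda_t\big(-\langle x,\tilde z_t\rangle-\langle\bar w,U_t\rangle\big)\le0 .$$
Apply the Gaussian min–max theorem [13, 18] conditionally on the $U_t$. It says that this event has probability at most twice that of
$$\min_{\mathcal S}\max_{\lambda\in\Lambda}\ \Big[\sum_t\lambda_t\big(rg_t-\langle\bar w,U_t\rangle\big)+\langle h,x\rangle\Big]\le0,$$
where $g$ and $h$ are independent standard Gaussian vectors.

By the uniform law of large numbers in $(\bar w,r)$, with high probability the inner maximum is at least $\big(\sqrt{\alpha\tilde F(\bar w,r)}-r-o(1)\big)\sqrt d$, uniformly on $\mathcal S$. By compactness, $\sqrt{\alpha\tilde F}-r$ is bounded below on $\mathcal S$ by a positive number that does not depend on $d$.

Hence $W\notin\mathcal S$ with high probability. That is, its coordinates satisfy $r>0$ and $F(\bar w/r)<F^*+\varsigma$. Since $\varsigma$ is arbitrary and the minimizer is unique, $\bar w/r\to\beta^*$ in probability. □

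It remains to estimate $\beta^*=(\beta_1,\beta_2)$. Let $Z=\beta_1|m|+\beta_2\zeta$. The condition $\partial F/\partial\beta_2=0$ can be written as
$$\mathbb E[(g-Z)_+\zeta]=\mathbb E\big[\big((g-Z)_++(g+Z)_+\big)\zeta\,\mathbb 1_{\mathcal A}\big].$$
By Gaussian integration by parts, the left side equals $-\beta_2\Pr(g>Z)$. On the right, the average over $g$ of $(g-Z)_++(g+Z)_+$ is at least $|Z|$, and $\zeta\le-a$ on $\mathcal A$. Since $|m|$ and $-\zeta$ have the same law given $\mathcal A$, we obtain
$$\beta_2\Pr(g>Z)\ge a\,\mathbb E[Z\mathbb 1_{\mathcal A}]=a(\beta_1-\beta_2)\,\mathbb E[|m|\mathbb 1_{\mathcal A}].\tag{5}$$

Let $\theta_\infty$ be the angle between $(\beta_1,\beta_2,1)$ and $(1,0,0)$. Then $\Pr(g>Z)=\theta_\infty/\pi$. By Lemma 2, $\theta_\infty$ is the limit in probability of $\angle(W,w^*)$. This expert has $\ell=\mathbb E[m^2\mathbb 1_{\mathcal A}]=\Theta(\eta L)$, so Theorem 1(1) gives $\theta_\infty\le C\epsilon$.

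Let $(\bar w_1,\bar w_2)=\beta^*/\sqrt{1+|\beta^*|^2}$. For small $\eta$, we have $\bar w_1-\bar w_2\ge\cos\theta_\infty-\sin\theta_\infty\ge1/2$. Dividing (5) by $\sqrt{1+|\beta^*|^2}$ now gives
$$\bar w_2\ge\frac{\pi a^2\Pr(\mathcal A)}{2\theta_\infty}\ge\frac{c\,\eta L}{\epsilon}=c\,(\eta L)^{2/3}.$$
By Lemma 2, $\langle W,v\rangle\to\bar w_2$ in probability, which completes the proof. □
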